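\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\cB{\mathcal{B}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}
\newcommand\cL{\mathcal{L}}
\newcommand\cN{\mathcal{N}}
\newcommand\cT{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title[Boundary controllability of a long wave system]{A Parity Dichotomy for the Boundary Controllability of the Generalized Symmetric Regularized Long Wave System}
\author{Claude}
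\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized symmetric regularized long wave system (g-SRLW), with nonlinearity $u^p\partial_xu$ and integer $p\ge1$, extends a model for ion acoustic waves due to Seyler and Fenstermacher. We study it on a bounded interval, with the velocity equal to zero at one end and controlled at the other. Its linearization is approximately controllable in every time. We show that approximate controllability of the nonlinear system in the energy space is decided by the parity of $p$. First, if $p$ is even, the system is globally approximately controllable in every positive time. Second, if $p$ is odd, which includes the physical case $p=1$, the reachable set from any initial state in any fixed time is nowhere dense, with no restriction on the size of the control. For odd $p$ and fixed time, the control is bounded in $L^{p+1}$ in terms of the initial and final energies, and only real analytic states can be approached from rest. The same dichotomy holds for the generalized Benjamin--Bona--Mahony equation.
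\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the Problem}

The generalized Symmetric Regularized Long Wave (g-SRLW) system
\begin{equation}\label{srlw}
\begin{cases}
\partial_tu-\partial_t\partial_x^2u+u^p\partial_xu-\partial_xv=0,\\
\partial_tv-\partial_xu=0,
\end{cases}
\end{equation}
couples a fluid velocity $u$ with a density $v$. Here $p\ge1$ is an integer. The case $p=1$ is the model of Seyler and Fenstermacher \cite{SF} for ion acoustic and space-charge waves. The system is a two-way counterpart of the generalized Benjamin--Bona--Mahony (g-BBM) equation \cite{BBM},
\begin{equation}\label{bbm}
\partial_tu-\partial_t\partial_x^2u+\partial_xu+u^p\partial_xu=0.
\end{equation}

The control theory of \eqref{srlw} was started by Gallego and Montes \cite{GM}. On the torus they studied moving controls, following Rosier and Zhang \cite{RZ} and Cerpa and Cr\'epeau \cite{CC}. On an interval, their Problem $\mathcal B$ asks whether the nonlinear system has some form of controllability, and in particular exact controllability, through the boundary conditions
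\begin{equation}\label{bc}
u(0,t)=0,\qquad u(L,t)=h(t).
\end{equation}
We call the point $x=0$ the wall. Their results on this problem concern the linearization at zero, which is approximately controllable in every time but is not spectrally controllable. Micu \cite{Micu} had found the same behavior for the linearized BBM equation; see also \cite{CC,ZZ}.

Approximate controllability of a linearization provides no bounded right inverse, so the usual fixed point argument does not carry it over to the nonlinear system. The nonlinear controllability results that we know for \eqref{srlw} and \eqref{bbm} use either a moving control \cite{CGN,GM,RZ} or finitely many Fourier modes acting on the whole torus \cite{Jel}. We know of no earlier answer, even for small data, to the second of the following questions.

\medskip
\emph{\textbf{Problem $\mathcal B_1$:} Given $T>0$ and two states of finite energy, is there a control $h$ for which the solution of \eqref{srlw}, \eqref{bc} joins them in time $T$?}

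\medskip
\emph{\textbf{Problem $\mathcal B_2$:} If not, can the solution be brought arbitrarily close to the second state at time $T$, as happens for the linearized system?}
\medskip

We answer both questions for all $p$, $L$ and $T$ and for every initial state. The first has a simple negative answer. The answer to the second is positive exactly when $p$ is even. Thus the linear theory gives the wrong prediction for the original SRLW and BBM models.

\subsection{Main Results and Notations}

To treat both models at once, fix $L>0$ and $\sigma,\omega\in\R$, put
\[
q=p+1,\qquad F(u)=\sigma u+\frac{u^q}{q},
\]
and consider
\begin{equation}\label{sys}
\begin{cases}
\partial_tu-\partial_t\partial_x^2u+\partial_xF(u)-\omega\partial_xv=0, & (x,t)\in(0,L)\times(0,T),\\
\partial_tv-\omega\partial_xu=0, & (x,t)\in(0,L)\times(0,T),\\
u(0,t)=0,\quad u(L,t)=h(t), & t\in(0,T),\\
u(x,0)=u_0(x),\quad v(x,0)=v_0(x), & x\in(0,L).
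\end{cases}
\end{equation}
The g-SRLW system is the case $(\sigma,\omega)=(0,1)$. The g-BBM equation is the case $(\sigma,\omega)=(1,0)$, $v=0$. States and controls are real valued, and the energy space is
\[
X=V\times L^2(0,L),\qquad V=\{u\in H^1(0,L):u(0)=0\}.
\]

\begin{definition}
A \emph{solution on $[0,T]$} is a pair $(u,v)\in C([0,T];X)$ which satisfies the two differential equations of \eqref{sys} in the sense of distributions. Its control is $h=u(L,\cdot)\in C([0,T])$. The \emph{reachable set} $R(T,(u_0,v_0))$ consists of the final states of all solutions on $[0,T]$ which start at $(u_0,v_0)$.
\end{definition}

A solution is determined by its initial state and its control (Proposition \ref{wp}). The formulation in \cite{GM} also lists Neumann conditions on $v$, and Remark \ref{neumann} explains why they have to be omitted. Our main result is the following.

\begin{theorem}\label{main}
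Consider the g-SRLW system with the boundary conditions \eqref{bc}. For every $T>0$ and every $(u_0,v_0)\in X$, the set $R(T,(u_0,v_0))$ is a proper subset of $X$. It is dense in $X$ if $p$ is even, and nowhere dense in $X$ if $p$ is odd. The same statements hold for the g-BBM equation, with $V$ in place of $X$.
\end{theorem}

Each half of the dichotomy comes from a stronger statement about \eqref{sys}.

\subsubsection{\textbf{Even Case}}

For even $p$ the single control $h$ steers the whole trajectory. The only constraint which survives in the limit is the linear equation for $v$.

\begin{theorem}\label{track}
Let $p$ be even, $T>0$, $1\le r<p+1$ and $(u_0,v_0)\in X$. Let $\bar u\in C([0,T];V)$ be any curve with $\bar u(0)=u_0$, and set $\bar v(t)=v_0+\omega\int_0^t\partial_x\bar u\,ds$. For every $\eps>0$ there is a control $h\in C^1([0,T])$ such that the solution of \eqref{sys} exists on $[0,T]$ and
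\[
\|u-\bar u\|_{L^r(0,T;H^1)}+\|v-\bar v\|_{C([0,T];L^2)}+\|u(T)-\bar u(T)\|_{H^1}<\eps .
\]
\end{theorem}

The range of $r$ is optimal, since convergence with $r=p+1$ would force $(\bar u,\bar v)$ to solve the first equation as well.

The proof follows the extension and convexification method of Agrachev and Sarychev \cite{AS}. The use of an odd leading power to generate new directions goes back to Jurdjevic and Kupka \cite{JK}, and was developed for distributed forces in \cite{BDP,GHM,Ner}. Here we turn the boundary control into a force with a single spatial profile, and prove that this profile is a cyclic vector of a Volterra operator produced by the nonlinearity.

\subsubsection{\textbf{Odd Case}}

For odd $p$ a large control always leaves a large trace in the final state.

\begin{theorem}\label{apriori}
Let $p$ be odd and $T>0$. Let $(u_n,v_n)$ be solutions of \eqref{sys} on $[0,T]$ whose initial states are bounded in $X$. Assume that $\{u_n(T)\}$ is relatively compact in $L^p(0,L)$ and that $\{v_n(T)\}$ is bounded in $L^1(0,L)$. Then, with $W_n=\partial_xu_n+iv_n$,
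\[
\sup_n\Big(\|u_n\|_{L^{p+1}(0,T;H^1)}+\|W_n(T)-e^{i\omega T}W_n(0)\|_{H^1}\Big)<\infty .
\]
\end{theorem}

The hypotheses hold when the initial and final states are bounded in $X$. So, for fixed $T$, the norm $\|h\|_{L^{p+1}(0,T)}$ of \emph{every} control which joins two states is bounded in terms of their energies. This leads to the following description of the states which can be approached.

\begin{theorem}\label{structure}
Let $p$ be odd, $T>0$ and $(u_0,v_0)\in X$. Let $\overline R$ be the closure of $R(T,(u_0,v_0))$ in $L^p(0,L)\times L^1(0,L)$.
\begin{enumerate}
\item $\overline R$ is also the closure of $R(T,(u_0,v_0))$ in $X$, and every subset of $\overline R$ which is bounded in $X$ is relatively compact in $X$.
\item If $u_0$ and $v_0$ are real analytic on $[0,L]$, then so is every element of $\overline R$.
\end{enumerate}
Moreover, the initial states from which a given target in $X$ can be approached in $X$ at time $T$ form a nowhere dense subset of $X$.
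\end{theorem}

For instance, the SRLW system at rest cannot be steered arbitrarily close in $L^2\times L^2$, in any given time, to a nonzero state which vanishes on a subinterval, however small and smooth that state is.

Three known obstructions are related to ours. The failure of approximate controllability for the viscous Burgers equation \cite{FI} rests on dissipation, which \eqref{sys} does not have. The quadratic obstructions of \cite{BM} concern small controls and directions lost by the linearization. The compactness argument of Ball, Marsden and Slemrod \cite{BMS} places a reachable set in a countable union of compact sets, which does not exclude density. We also note that Rosier and Zhang \cite[Theorem 4.1]{RZ} used the sign of the flux to prove unique continuation for BBM-type equations.

To prove Theorem \ref{apriori}, we regard $x$ as the evolution variable and rescale near the wall. In the limit the final state is, up to an additive constant, $q^{-1}\int_0^Te^{i\omega(T-t)}u^{q}dt$. When $|\omega|T<\pi$, the positivity of $u^{q}$ prevents cancellation in this integral. For longer times positivity is not enough. We show that cancellation would prevent the limit equation from blowing up at any finite $x$, and would also force it to blow up along a ray of the complex $x$-plane.

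The bound in Theorem \ref{apriori} is obtained by contradiction and is not explicit. For odd $p$ we make no claim about control times which tend to infinity as the error tends to zero.

Section 2 contains the well-posedness, a Volterra form of \eqref{sys} and the proof of Theorem \ref{track}. In Section 3 we prove Theorems \ref{apriori} and \ref{structure}, and then deduce Theorem \ref{main}.

\section{Approximate Controllability for Even Exponents}

The parity of $p$ plays no role in the first two subsections.

\subsection{\bf Well-posedness}

\begin{proposition}\label{wp}
Let $(u_0,v_0)\in X$ and $h\in C([0,T])$ with $h(0)=u_0(L)$. Then \eqref{sys} has a unique maximal solution. If $p=1$, it is defined on all of $[0,T]$.
\end{proposition}

\begin{proof}
Let $\phi(x)=\sinh x/\sinh L$ and $w=u-h\phi$. Since $\phi''=\phi$, the problem is equivalent to
\[
\partial_tw=(1-\partial_x^2)^{-1}\partial_x\big(\omega v-F(w+h\phi)\big),\qquad
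\partial_tv=\omega\partial_x(w+h\phi),
\]
where $(1-\partial_x^2)^{-1}$ maps $H^{-1}$ onto $H^1_0$. This is an ordinary differential equation in $H^1_0\times L^2$, continuous in $t$ and Lipschitz on bounded sets. This gives the first assertion. Moreover,
\[
\frac12\frac{d}{dt}\big(\|w\|_{H^1}^2+\|v\|_{L^2}^2\big)=\int_0^{h(t)}F(s)\,ds-h(t)\int_0^L\big(F(u)-\omega v\big)\phi'\,dx .
\]
For $p=1$ the right side is at most $C(1+\|w\|_{H^1}^2+\|v\|_{L^2}^2)$, so the solution is global.
\end{proof}

We shall not need global existence for arbitrary controls when $p\ge2$.

\begin{remark}\label{neumann}
The conditions $\partial_xv(0,t)=\partial_xv(L,t)=0$ listed in \cite{GM} have no meaning for $v\in L^2$, and by Proposition \ref{wp} they overdetermine the problem. For a smooth solution of \eqref{srlw}, the second one gives $\partial_x^2u(L,t)=0$, and hence $h'+h^p\partial_xu(L,t)=0$. The only admissible control with $h(0)=0$ would then be $h\equiv0$. Our negative results remain true if further conditions are imposed on the solutions.
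\end{remark}

We now integrate the first equation starting from the wall. Set
\[
Jf(x)=\int_0^xf(\xi)\,d\xi,\qquad Sf(x)=\int_0^x\cosh(x-\xi)f(\xi)\,d\xi .
\]
A direct computation shows that $S$ is an isomorphism from $L^2(0,L)$ onto $V$, with inverse $u\mapsto\partial_xu-Ju$. We always write
\[
z=\partial_xu-Ju,\qquad u=Sz,\qquad Z=z+iv,
\]
and $z_0$, $Z_0$ denote the initial values. The constant function $1$ on $(0,L)$ is denoted by $\one$, so that $S\one=\sinh x$.

\begin{lemma}\label{volterra}
A pair $(u,v)\in C([0,T];X)$ with initial value $(u_0,v_0)$ is a solution if and only if there is a real function $\gamma\in C([0,T])$ such that
\begin{equation}\label{zv}
z(t)=z_0+\gamma(t)\one+\int_0^t\big(F(u)-\omega v\big)\,ds,\qquad v(t)=v_0+\omega\int_0^t\partial_xu\,ds .
\end{equation}
In that case
\begin{equation}\label{duhamel}
Z(t)=e^{i\omega t}Z_0+y(t)\one+\int_0^te^{i\omega(t-s)}\big(F(u)+i\omega Ju\big)\,ds,
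\end{equation}
where the scalar function $y$ solves $y(t)=\gamma(t)+i\omega\int_0^ty\,ds$.
\end{lemma}

\begin{proof}
The first equation of \eqref{sys} reads $\partial_x(\partial_tz+\omega v-F(u))=0$. Equivalently, the function $\Gamma(t)=z(t)-z_0-\int_0^t(F(u)-\omega v)\,ds$ satisfies $\partial_t\partial_x\Gamma=0$. Since $\Gamma\in C([0,T];L^2)$ and $\Gamma(0)=0$, this means that $\Gamma$ does not depend on $x$, which gives \eqref{zv}. As $\partial_xu=z+Ju$, we obtain
\[
Z(t)=Z_0+\gamma(t)\one+\int_0^t\big(i\omega Z+F(u)+i\omega Ju\big)\,ds,
\]
and \eqref{duhamel} follows by variation of constants.
\end{proof}

Formula \eqref{duhamel} answers Problem $\mathcal B_1$ in the negative, because every solution satisfies
\begin{equation}\label{frozen}
Z(T)-e^{i\omega T}Z_0\in H^1(0,L).
\end{equation}

\begin{remark}
The same variables show that the linearized SRLW system is approximately controllable in our space $X$, in any time. It reads $(z,v)'=A(z,v)+\gamma'(t)(\one,0)$, where $A(z,v)=(-v,Qz)$ and $Q=\partial_xS=(1-J^2)^{-1}$. Since $A$ is bounded, the closure of the set reachable from zero is the closed span of the vectors $A^n(\one,0)$. This is $E\times QE$, where $E$ is the closed span of the $Q^n\one$. The Volterra operator $Q-1$ has spectral radius zero, so $J^2=1-Q^{-1}$ is a norm limit of polynomials in $Q$. Hence $E$ contains all even polynomials, and $E=L^2(0,L)$.
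\end{remark}

\subsection{\bf Spectral Analysis}

The directions generated by the nonlinearity will be described by the Volterra operator
\[
Bw=\beta\,Sw,\qquad \beta(x)=(\sinh x)^p,
\]
acting on $L^2(0,L)$. We study it through the resolvent of its adjoint.

\begin{lemma}\label{cyclic}
The functions $B^n\one$, $n\ge0$, span a dense subspace of $L^2(0,L)$.
\end{lemma}

\begin{proof}
Let $f$ be real and orthogonal to every $B^n\one$. The adjoint is
\[
B^*f(x)=\int_x^L\cosh(\xi-x)\beta(\xi)f(\xi)\,d\xi .
\]
It is injective, because $S$ has dense range and $\beta>0$ on $(0,L]$. The function $B^*f$ is continuous and is also orthogonal to every $B^n\one$. So we may assume that $f$ is continuous.

For $\lambda\in\C$, let $\psi=\psi_\lambda$ solve
\begin{equation}\label{psi}
\psi''+\lambda\beta\psi'-\psi=\beta f,\qquad \psi(L)=\psi'(L)=0 .
\end{equation}
For each $x$, the function $\lambda\mapsto\psi_\lambda(x)$ is entire, and $|\psi_\lambda(x)|\le Ce^{C|\lambda|}$ by Gronwall's inequality. Put $g=f-\lambda\psi'$. Then $\psi''-\psi=\beta g$, so $\psi'=-B^*g$ and $g=f+\lambda B^*g$. For small $|\lambda|$ it follows that
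\[
\psi_\lambda(0)=\int_0^LB^*g\,dx=\sum_{n\ge0}\lambda^n\int_0^Lf\,B^{n+1}\one\,dx=0 .
\]
Hence $\psi_\lambda(0)=0$ for all $\lambda$.

For real $\lambda$, the function $\psi_\lambda$ is real and vanishes at both ends. Evaluating \eqref{psi} at a positive maximum or a negative minimum gives $|\psi_\lambda|\le\|\beta f\|_{L^\infty}$. For $\re\lambda\le0$ we use
\[
\psi_\lambda'(x)=-\int_x^L\exp\Big(\lambda\int_x^\xi\beta\Big)\,(\psi_\lambda+\beta f)(\xi)\,d\xi .
\]
The exponential has modulus at most one, so Gronwall's inequality bounds $\psi_\lambda$ uniformly in this half-plane. The Phragm\'en--Lindel\"of principle, applied in the two remaining quadrants, shows that $\lambda\mapsto\psi_\lambda(x)$ is bounded on $\C$. Thus $\psi_\lambda$ does not depend on $\lambda$. Now \eqref{psi} gives $\beta\psi'=0$, so that $\psi=0$ and $f=0$.
\end{proof}

\subsection{\bf The Nonlinear System}

Fix $(z_0,v_0)$ in the real Hilbert space $\cH=L^2(0,L)\times L^2(0,L)$, and consider the forced equation
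\begin{equation}\label{forced}
\Xi'=\cG(\Xi)+(\eta,0),\qquad \Xi(0)=(z_0,v_0),
\end{equation}
where $\Xi=(z,v)$ and $\cG(z,v)=(F(Sz)-\omega v,\ \omega\partial_xSz)$. The map $\cG$ is Lipschitz on bounded subsets of $\cH$. For a closed subspace $E\subset L^2(0,L)$, let $\cT(E)$ be the set of curves $\Xi\in C^1([0,T];\cH)$ which solve \eqref{forced} for some $\eta\in C([0,T];E)$. By Lemma \ref{volterra}, each element of $\cT(\R\one)$ gives a solution of \eqref{sys} with a $C^1$ control. We fix $1\le r<q$, and density of one such set in another refers to the norm
\[
\|z\|_{L^r(0,T;L^2)}+\|v\|_{C([0,T];L^2)}+\|z(T)\|_{L^2}.
\]

\begin{lemma}\label{stab}
Let $\Xi\in\cT(L^2)$ have force $\eta$. Let $e_k\in C([0,T];\cH)$, and let $\cE_k:[0,T]\times\cH\to\cH$ be continuous, and Lipschitz on bounded sets in the second variable. Assume that, for every $\rho>0$,
\[
\sup_{t\le T}\Big\|\int_0^te_k\,ds\Big\|_{\cH}+\int_0^T\sup_{\|\Theta\|_{\cH}\le\rho}\|\cE_k(t,\Theta)\|_{\cH}\,dt\longrightarrow0 .
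\]
Then the solution of
\[
\Xi_k'=\cG(\Xi_k)+(\eta,0)+e_k+\cE_k(t,\Xi_k),\qquad \Xi_k(0)=(z_0,v_0),
\]
exists on $[0,T]$ for large $k$ and converges uniformly to $\Xi$.
\end{lemma}

\begin{proof}
Let $d_k(t)=\|\Xi_k(t)-\Xi(t)\|_{\cH}$. As long as $d_k\le1$, we have $d_k(t)\le\eps_k+C\int_0^td_k\,ds$, where $\eps_k\to0$ and $C$ does not depend on $k$. Thus $d_k\le\eps_ke^{CT}$, and for large $k$ the value $1$ is never reached.
\end{proof}

The next lemma is the only place in this section where the parity is used.

\begin{lemma}\label{extend}
Let $p$ be even, let $E\subset L^2(0,L)$ be finite dimensional, and let $w\in E$. Then $\cT(E)$ is dense in $\cT(E+\R(Sw)^q)$.
\end{lemma}

\begin{proof}
Let $\Xi$ solve \eqref{forced} with $\eta=\eta_0+c(t)(Sw)^q/q$, where $\eta_0\in C([0,T];E)$ and $c\in C([0,T])$. Choose $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi^q=1$. For $k\ge1$ put $t_j=jT/k$, $\tau=T/k^2$ and
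\[
\theta_k(t)=\sum_{j=0}^{k-1}\Big(\frac1\tau\int_{t_j}^{t_{j+1}}c\,ds\Big)^{1/q}\chi\Big(\frac{t-t_j}{\tau}\Big).
\]
The real $q$-th roots exist because $q$ is odd. The function $\theta_k\in C_c^\infty(0,T)$ is bounded by $Ck^{1/q}$, its support has measure at most $T/k$, and $\theta_k^q-c$ has integral zero on each $[t_j,t_{j+1}]$. Consequently,
\begin{equation}\label{theta}
\sup_{t\le T}\Big|\int_0^t(\theta_k^q-c)\,ds\Big|\le\frac Ck,\qquad \|\theta_k\|_{L^s(0,T)}\to0\quad\text{for } 1\le s<q .
\end{equation}
Let $\Xi_k$ solve
\[
\Xi_k'=\cG\big(\Xi_k+(\theta_kw,0)\big)+(\eta_0,0),\qquad \Xi_k(0)=(z_0,v_0).
\]
By the binomial formula,
\[
\cG\big(\Theta+(\theta_kw,0)\big)=\cG(\Theta)+\big(\theta_k^q(Sw)^q/q,\,0\big)+\cE_k(t,\Theta),
\]
where $\|\cE_k(t,\Theta)\|_{\cH}\le C_\rho(|\theta_k(t)|+|\theta_k(t)|^p)$ for $\|\Theta\|_{\cH}\le\rho$. In view of \eqref{theta}, Lemma \ref{stab} applies with $e_k=((\theta_k^q-c)(Sw)^q/q,0)$. Hence $\Xi_k\to\Xi$ uniformly on $[0,T]$.

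The curve $\Xi_k+(\theta_kw,0)$ solves \eqref{forced} with the force $\eta_0+\theta_k'w$, so it belongs to $\cT(E)$. It converges to $\Xi$ in the required norm, because $\theta_k(T)=0$ and $\theta_k\to0$ in $L^r(0,T)$.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{track}}

Call a finite dimensional space $E\ni\one$ \emph{admissible} if $\cT(\R\one)$ is dense in $\cT(E)$. The space $\R\one$ is admissible. Let $E$ be admissible and $w\in E$. Applying Lemma \ref{extend} successively to $\one+jw$, $j=0,\dots,q$, we get an admissible space which contains $E$ and the functions $(\sinh x+jSw)^q$. Since Vandermonde matrices are invertible, this space contains each coefficient of the polynomial $j\mapsto(\sinh x+jSw)^q$, and in particular $Bw$. By induction, each space $E_N=\operatorname{span}\{\one,B\one,\dots,B^N\one\}$ lies in an admissible space, and so is admissible itself.

Let $\Pi_N$ be the orthogonal projection onto $E_N$. By Lemma \ref{cyclic}, $\Pi_N\eta\to\eta$ uniformly on $[0,T]$ for every $\eta\in C([0,T];L^2)$. Lemma \ref{stab}, with $e_N=(\Pi_N\eta-\eta,0)$ and $\cE_N=0$, shows that $\bigcup_N\cT(E_N)$ is dense in $\cT(L^2)$. Therefore $\cT(\R\one)$ is dense in $\cT(L^2)$.

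After a uniform approximation which keeps the initial value, we may assume that $\bar u\in C^1([0,T];V)$. Put $\bar z=S^{-1}\bar u$. Then $(\bar z,\bar v)\in\cT(L^2)$, with force $\eta=\partial_t\bar z-F(\bar u)+\omega\bar v$. We approximate this curve by elements of $\cT(\R\one)$ and apply $S$ to the first component. \hfill$\square$

\section{Lack of Controllability for Odd Exponents}

Except in the final proof of Theorem \ref{main}, $p$ is now odd, so that $q$ is even. We write $\cB=L^q(0,T;\C)$, with norm $\|\cdot\|_q$, and regard a function of $(x,t)$ as a $\cB$-valued function of $x$. Define
\[
\cK f(t)=\int_0^t\cos(\omega(t-s))f(s)\,ds,\qquad \cL f(t)=\omega\int_0^t\sin(\omega(t-s))f(s)\,ds .
\]
The real part of \eqref{duhamel} is
\begin{equation}\label{side}
\partial_xu-Ju=z=a(t)+b(x,t)+\cK F(u)-\cL Ju,
\end{equation}
where $a=\re y$ and $b=z_0\cos\omega t-v_0\sin\omega t$. This is an evolution equation in $x$, which starts from $u=0$ at the wall. The control enters it only through $a$.

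\subsection{\bf An Estimate in the Space Variable}

The following lemma excludes blow-up in $x$. Its second hypothesis limits the rate of a possible blow-up, and its first hypothesis, which expresses causality in $t$, rules out blow-up at that rate.

\begin{lemma}\label{noblow}
Let $K\ge1$, $0<\ell\le K$ and $u\in C([0,\ell];\cB)$. Put
\begin{equation}\label{defI}
I(x,t)=\int_0^x\int_0^t|u(\xi,s)|^q\,ds\,d\xi .
\end{equation}
Assume that there are functions $g,m\ge0$ with $\|g\|_q\le K$ and $\|m\|_{L^p(0,\ell)}\le K$ such that, for every $x\in[0,\ell]$,
\begin{align}
|u(x,t)|&\le g(t)+KI(x,t)\quad\text{for a.e. } t,\label{Ha}\\
I(x,T)&\le m(x)+K\|u(x)\|_q .\label{Hb}
\end{align}
Then $I(\ell,T)\le M$, where $M$ depends only on $K$, $T$ and $p$.
\end{lemma}

\begin{proof}
All constants below depend only on $K$, $T$ and $p$. Let $H=1+I(\cdot,T)$ and $A=(2K)^q$. Since $H'(x)=\|u(x)\|_q^q$, inequality \eqref{Hb} shows that at each point either $H\le2(1+m)$ or $H^q\le AH'$. Hence
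\[
H^s\le2^p(1+m)^p+AH^{s-q}H',\qquad 0<s\le p .
\]
Integrating with $s=p$ and with $s=p/2$, we find
\begin{equation}\label{two}
\int_0^xH^p\le C+A\log H(x),\qquad \int_0^\ell H^{p/2}\le C .
\end{equation}

Choose an integer $N$ such that $\tau=T/N\le1/(2A^2)$, and set $H_j=1+I(\cdot,j\tau)$. Then $H_0=1$ and $H_N=H$. Suppose that $j<N$ and $H_j\le M_j$ on $[0,\ell]$. By \eqref{Ha},
\[
H_{j+1}'(x)=\int_0^{(j+1)\tau}|u(x,t)|^q\,dt\le A\big(1+TM_j^q+\tau H_{j+1}(x)^q\big).
\]
Dividing by $H_{j+1}\ge1$ and integrating, we get
\begin{equation}\label{log}
\log H_{j+1}(x)\le C_j+A\tau\int_0^xH_{j+1}^p .
\end{equation}
We first use $H_{j+1}\le H$ in the right side. The first bound in \eqref{two} and the choice of $\tau$ give $H_{j+1}\le C_j'H^{1/2}$. We now insert this improved bound in \eqref{log}. The second bound in \eqref{two} gives $H_{j+1}\le M_{j+1}$. The lemma follows after $N$ steps.
\end{proof}

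\subsection{\bf The Boundary Layer Equation}

When $a$ is large, the solution near the wall is described, after rescaling, by
\begin{equation}\label{layer}
\partial_xU=\alpha+\cN(U),\qquad \cN(U)=\frac1q\,\cK(U^q),
\end{equation}
where $\alpha$ belongs to the set $\Sigma$ of real functions with $\|\alpha\|_q=1$. The map $\cN:\cB\to\cB$ is a continuous homogeneous polynomial of degree $q$, and $\|\cN(U)\|_q\le T^{1/q}\|U\|_q^q$.

We use the following standard consequence of Picard iteration with a complex variable $x$. For every $\Lambda\ge0$ there is $\rho(\Lambda)>0$, independent of $\alpha\in\Sigma$, such that a value $U(x_0)$ of norm at most $\Lambda$ determines a unique holomorphic solution on $|x-x_0|<\rho(\Lambda)$, bounded by $\Lambda+1$. If a solution is bounded by $\Lambda$ on a real interval, these local extensions agree on their overlaps. They extend it holomorphically to the $\rho(\Lambda)$-neighborhood of the interval.

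Let $U_\alpha$ be the solution of \eqref{layer} with $U_\alpha(0)=0$. It is real for real $x$, and $\|U_\alpha(x)-x\alpha\|_q\le C|x|^{q+1}$ near zero. We can therefore fix $\kappa>0$ such that every $U_\alpha$, $\alpha\in\Sigma$, is holomorphic on $D=\{|x|<2\kappa\}$ and
\begin{equation}\label{near}
\|U_\alpha(x)-x\alpha\|_q\le|x|/2,\qquad x\in D .
\end{equation}
The trace of the layer in the final state is given by
\[
\Phi_\alpha(x)=\int_0^Te^{i\omega(T-t)}U_\alpha(x,t)^q\,dt .
\]
These functions are holomorphic and uniformly bounded on $D$, and $\Phi_\alpha(0)=0$. The main step of the proof is that they stay away from the zero function.

\begin{proposition}\label{liouville}
For every $T>0$, there is no sequence $\alpha_n\in\Sigma$ such that $\Phi_{\alpha_n}\to0$ locally uniformly on $D$.
\end{proposition}

\begin{proof}
Suppose that such a sequence exists.

\smallskip
\emph{Step 1: choice of a sign.} Let $\mu=e^{i\pi/q}$. Since $\mu^q=-1$ and $\cN(\mu U)=\mu^q\cN(U)$, the function $x\mapsto\mu U_\alpha(\mu^px)$ solves \eqref{layer} with $-\alpha$ in place of $\alpha$. By uniqueness,
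\[
U_{-\alpha}(x)=\mu U_\alpha(\mu^px),\qquad \Phi_{-\alpha}(x)=-\Phi_\alpha(\mu^px),\qquad x\in D .
\]
Our assumption is thus preserved when any of the $\alpha_n$ is replaced by $-\alpha_n$. So we may suppose that
\begin{equation}\label{sign}
\int_0^T(T-t)\alpha_n(t)\,dt\ge0 .
\end{equation}
We write $U_n=U_{\alpha_n}$ and $\Phi_n=\Phi_{\alpha_n}$, and continue these functions along the positive real axis as long as $U_n$ exists.

\smallskip
\emph{Step 2: two inequalities.} For such $x\ge0$, let $P_n(x)=\int_0^xU_n(\xi)^q\,d\xi$. This is a nonnegative element of $L^1(0,T)$, because $q$ is even. Define $I_n$ from $U_n$ by \eqref{defI}, so that $I_n(x,t)=\int_0^tP_n(x,s)\,ds$. Equation \eqref{layer} says that
\begin{equation}\label{UP}
U_n(x)=x\alpha_n+\tfrac1q\,\cK P_n(x).
\end{equation}
In particular,
\begin{equation}\label{La}
|U_n(x,t)|\le x|\alpha_n(t)|+I_n(x,t).
\end{equation}
Next, multiply \eqref{UP} by $q\omega^2(T-t)$ and integrate in $t$. Since
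\[
\omega^2\int_s^T(T-t)\cos(\omega(t-s))\,dt=1-\cos(\omega(T-s)),
\]
Fubini's theorem gives
\[
q\omega^2\int_0^T(T-t)\big(U_n(x,t)-x\alpha_n(t)\big)\,dt=I_n(x,T)-\re\int_0^x\Phi_n(\xi)\,d\xi .
\]
By \eqref{sign} and H\"older's inequality, there is $C_0>0$, independent of $n$ and $x$, such that
\begin{equation}\label{Lb}
I_n(x,T)\le C_0\|U_n(x)\|_q+\int_0^x|\Phi_n(\xi)|\,d\xi .
\end{equation}

\smallskip
\emph{Step 3: existence on a long interval.} Put
\[
\nu=\int_0^\kappa(x/2)^q\,dx,\qquad x_*=\kappa+(2C_0)^q\nu^{-p}.
\]
Let $M$ be the constant of Lemma \ref{noblow} for $K=\max\{1,x_*,C_0,\nu x_*^{1/p}\}$. Let $\ell_n$ be the supremum of those $x\le x_*$ for which $U_n$ exists on $[0,x]$ and $I_n(x,T)\le M+1$. By \eqref{La},
\[
\|U_n(x)\|_q\le\Lambda:=x_*+T^{1/q}(M+1),\qquad 0\le x<\ell_n .
\]
Hence $U_n$ and $\Phi_n$ are holomorphic on the $\rho$-neighborhood of $[0,\ell_n]$, where $\rho=\rho(\Lambda)$, and $|\Phi_n|\le(\Lambda+1)^q$ there.

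Pass to a subsequence with $\ell_n\to\ell$. For large $n$, the $\Phi_n$ are holomorphic and uniformly bounded on the $\rho/2$-neighborhood of $[0,\ell]$, and they tend to zero near the origin. By Vitali's theorem they tend to zero uniformly on $[0,\ell+\rho/4]$. For large $n$, \eqref{Lb} thus yields
\begin{equation}\label{Lc}
I_n(x,T)\le C_0\|U_n(x)\|_q+\nu/2,\qquad 0\le x\le\ell_n .
\end{equation}
By \eqref{La} and \eqref{Lc}, Lemma \ref{noblow} applies with $g=x_*|\alpha_n|$ and $m=\nu/2$. It gives $I_n(\ell_n,T)\le M$. Since $U_n$ exists beyond $\ell_n$, the definition of $\ell_n$ forces $\ell_n=x_*$.

\smallskip
\emph{Step 4: blow-up on that interval.} Fix such an $n$, and let $G=I_n(\cdot,T)$. By \eqref{near}, $G\ge\nu$ on $[\kappa,x_*]$. There \eqref{Lc} gives $G\le2C_0\|U_n\|_q$, that is, $G'\ge(2C_0)^{-q}G^q$. Therefore
\[
0<G(x_*)^{-p}\le\nu^{-p}-p(2C_0)^{-q}(x_*-\kappa)=(1-p)\nu^{-p}\le0,
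\]
which is a contradiction.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{apriori}}

Let $z_n,Z_n,\gamma_n,y_n,a_n,b_n$ be the quantities attached to $(u_n,v_n)$ by Lemma \ref{volterra} and \eqref{side}, and let $I_n$ now be defined from $u_n$ by \eqref{defI}. The constants $C$ do not depend on $n$.

\smallskip
\emph{Step 1: the sequence $a_n$ is bounded in $\cB$.} Otherwise $\lambda_n=\|a_n\|_q^{1/q}\to\infty$ along a subsequence. For large $n$ set
\[
\delta_n=\lambda_n^{-p},\qquad \alpha_n=\lambda_n^{-q}a_n\in\Sigma,\qquad \tilde u_n(x,t)=\lambda_n^{-1}u_n(\delta_nx,t),\quad 0\le x\le\kappa .
\]
Then $\tilde u_n(0,\cdot)=0$, and \eqref{side} becomes
\[
\partial_x\tilde u_n=\alpha_n+\cN(\tilde u_n)+\sigma\delta_n\cK\tilde u_n+\delta_n^2(1-\cL)J\tilde u_n+\lambda_n^{-q}b_n(\delta_nx,\cdot).
\]
For any $f\in L^1(0,L)$ we have
\begin{equation}\label{scale}
\int_0^\kappa\lambda_n^{-q}|f(\delta_nx)|\,dx\le\lambda_n^{-1}\|f\|_{L^1(0,L)} .
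\end{equation}
Since $|b_n(x,t)|\le|Z_n(x,0)|$, the term with $b_n$ tends to zero in $L^1(0,\kappa;\cB)$. Put $d_n(x)=\|\tilde u_n(x)-U_{\alpha_n}(x)\|_q$. As long as $d_n\le1$, it follows that $d_n(x)\le\eps_n+C\int_0^xd_n$ with $\eps_n\to0$. Gronwall's inequality and continuity give $d_n\to0$ uniformly on $[0,\kappa]$.

Now evaluate \eqref{duhamel} at $(\delta_nx,T)$ and divide by $\lambda_n^q$. Uniformly on $[0,\kappa]$,
\begin{equation}\label{final}
\lambda_n^{-q}\big(Z_n(\delta_nx,T)-e^{i\omega T}Z_n(\delta_nx,0)\big)=\lambda_n^{-q}y_n(T)+\tfrac1q\,\Phi_{\alpha_n}(x)+o(1).
\end{equation}
We claim that the left side tends to zero in $\mathcal D'(0,\kappa)$. The contributions of $Z_n(0)$ and $v_n(T)$ do so by \eqref{scale}. The remaining one is
\[
\lambda_n^{-q}z_n(\delta_nx,T)=\partial_x\tilde u_n(x,T)-\delta_n^2J\tilde u_n(x,T),
\]
and the relative compactness of $\{u_n(T)\}$ in $L^p$ gives
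\[
\int_0^\kappa|\tilde u_n(x,T)|^p\,dx=\int_0^{\kappa\delta_n}|u_n(x,T)|^p\,dx\longrightarrow0 .
\]
This proves the claim. Differentiating \eqref{final}, we obtain $\Phi_{\alpha_n}'\to0$ in $\mathcal D'(0,\kappa)$. By Montel's theorem, a subsequence of $\Phi_{\alpha_n}$ converges locally uniformly on $D$. Its limit is holomorphic, is constant on $(0,\kappa)$ and vanishes at the origin, so it is zero. This contradicts Proposition \ref{liouville}.

\smallskip
\emph{Step 2: the sequence $I_n(L,T)$ is bounded.} We verify the hypotheses of Lemma \ref{noblow} on $[0,L]$. We have $|u_n(x,t)|\le\cosh L\int_0^x|z_n(\xi,t)|\,d\xi$ and $|F(s)|+|s|\le C(1+s^q)$. So \eqref{side} gives
\begin{equation}\label{Ta}
|u_n(x,t)|\le C\big(1+|a_n(t)|+I_n(x,t)\big).
\end{equation}
By Step 1, this is \eqref{Ha}. It also implies that $\partial_xI_n(x,T)\le C(1+I_n(x,T))^q$. Hence there is $\ell_0\in(0,L]$, independent of $n$, such that $I_n(x,T)\le1$ and $\|u_n(x)\|_q\le C$ on $[0,\ell_0]$.

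Applying $J$ to both equations in \eqref{zv} and eliminating $Jv_n(t)$, we find
\begin{equation}\label{mass}
\int_0^x\!\int_0^TF(u_n)\,dt\,d\xi=f_n(x)-x\gamma_n(T)+\omega^2\int_0^T(T-t)u_n(x,t)\,dt,
\end{equation}
where
\[
f_n=u_n(T)-J^2u_n(T)-Jz_n(0)+\omega TJv_n(0)
\]
is bounded in $L^p(0,L)$. Integrating \eqref{mass} over $(0,\ell_0)$ shows that $\gamma_n(T)$ is bounded. Since $F(s)\ge s^q/(2q)-C$, identity \eqref{mass} then gives
\[
I_n(x,T)\le C\big(1+|f_n(x)|+\|u_n(x)\|_q\big),\qquad 0\le x\le L,
\]
which is \eqref{Hb}. Lemma \ref{noblow} yields $I_n(L,T)\le C$.

\smallskip
\emph{Step 3: conclusion.} The equation for $y_n$ gives
\[
y_n(T)=\gamma_n(T)-\omega^2\int_0^T(T-t)a_n\,dt+i\omega\int_0^Ta_n\,dt .
\]
Together with \eqref{Ta} and the first two steps, this shows that
\begin{equation}\label{unif}
|y_n(T)|+\|a_n\|_q+\sup_{0\le x\le L}\|u_n(x)\|_q\le C .
\end{equation}
By \eqref{side}, $|z_n(x,t)|\le C+|a_n(t)|+|Z_n(x,0)|$. Hence $\|u_n(t)\|_{H^1}\le C(1+|a_n(t)|)$, and $u_n$ is bounded in $L^q(0,T;H^1)$. As $H^1(0,L)$ is an algebra, $F(u_n)+i\omega Ju_n$ is bounded in $L^1(0,T;H^1)$. By \eqref{duhamel}, $Z_n(T)-e^{i\omega T}Z_n(0)$ is bounded in $H^1$. In particular $u_n(T)$ is bounded in $V$. Since $W_n=Z_n+Ju_n$, the theorem follows. \hfill$\square$

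\subsection*{\bf Proof of Theorem \ref{structure}}

The map $(u,v)\mapsto\partial_xu+iv$ is an isomorphism of real Banach spaces from $X$ onto $L^2(0,L;\C)$, and $H^1$ embeds compactly in $L^2$. Under the hypotheses of Theorem \ref{apriori}, the final states are therefore relatively compact in $X$ if and only if the initial states are.

\smallskip
(1) By this observation, a sequence in $R(T,(u_0,v_0))$ which converges in $L^p\times L^1$ is relatively compact in $X$, and so converges in $X$. Thus the two closures agree. Given a sequence in $\overline R$ which is bounded in $X$, choose a reachable state within distance $1/n$ in $X$ of its $n$-th term. Theorem \ref{apriori} applies to the corresponding solutions, so both sequences are relatively compact in $X$.

\smallskip
(2) Let $(u_n,v_n)$ be solutions which start at $(u_0,v_0)$ and whose final states converge in $X$ to $(u_T,v_T)\in\overline R$. Since $z_0$ and $v_0$ are analytic, $x\mapsto b(x,\cdot)\in\cB$ extends to a bounded holomorphic function near $[0,L]$. By \eqref{side}, the pair $(u_n,w_n)=(u_n,Ju_n)$ solves
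\[
\partial_xu_n=a_n+b+\cK F(u_n)+(1-\cL)w_n,\qquad \partial_xw_n=u_n
\]
in $\cB\times\cB$. The right side is holomorphic, and it is bounded and Lipschitz on bounded sets, uniformly in $n$. By \eqref{unif} and Picard iteration, $u_n$ and $w_n$ extend holomorphically to a fixed complex neighborhood of $[0,L]$, with uniform bounds.

For real $x$, take the real and imaginary parts of \eqref{duhamel} at $t=T$. The resulting formulas for $z_n(T)$ and $v_n(T)$ extend holomorphically to the same neighborhood, again with uniform bounds. By Montel's theorem, the limits $S^{-1}u_T$ and $v_T$ are real analytic on $[0,L]$. So is $u_T$.

\smallskip
Finally, fix a target and take a bounded sequence of initial states from which it can be approached. Choose solutions which start at these states and end within distance $1/n$ of the target. Their final states converge in $X$, so the initial states are relatively compact. In an infinite dimensional Banach space, a set whose bounded subsets are relatively compact is nowhere dense. \hfill$\square$

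\subsection*{\bf Proof of Theorem \ref{main}}

For both models the reachable set is a proper subset of the state space, by \eqref{frozen}. If $p$ is odd, its bounded subsets are relatively compact by Theorem \ref{structure}. It is therefore nowhere dense in $X$, or in $V$ for the g-BBM equation.

Let $p$ be even. For the g-SRLW system and a target $(u_T,v_T)\in X$, set
\[
\bar u(t)=\Big(1-\frac tT\Big)u_0+\frac tT\,u_T+\frac{6t(T-t)}{T^3}\Big(J(v_T-v_0)-\frac T2(u_0+u_T)\Big).
\]
This curve lies in $V$, joins $u_0$ to $u_T$, and satisfies $\int_0^T\bar u\,dt=J(v_T-v_0)$. Hence $\bar v(T)=v_T$, and Theorem \ref{track} shows that the target is in the closure of the reachable set. For the g-BBM equation we apply Theorem \ref{track} to the segment from $u_0$ to $u_T$. \hfill$\square$

\begin{remark}
Theorems \ref{apriori} and \ref{structure} hold for every length $L$ and put no restriction on the control. They therefore apply to the restriction to $(0,\ell)$ of any curve in $C([0,T];X)$ which solves the unforced equations on $(0,\ell)\times(0,T)$. For odd $p$, approximate controllability in time $T$ cannot be restored by adding controls supported in $[\ell,L]$, for any fixed $\ell\in(0,L)$.
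\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and A. V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} \textbf{7} (2005), 108--152.

\bibitem{BMS} J. M. Ball, J. E. Marsden and M. Slemrod, Controllability for distributed bilinear systems, \emph{SIAM J. Control Optim.} \textbf{20} (1982), 575--597.

\bibitem{BM} K. Beauchard and F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, \emph{J. Differential Equations} \textbf{264} (2018), 3704--3774.

\bibitem{BBM} T. B. Benjamin, J. L. Bona and J. J. Mahony, Model equations for long waves in nonlinear dispersive systems, \emph{Phil. Trans. Roy. Soc. London A} \textbf{272} (1972), 47--78.

\bibitem{BDP} R. Buffe, A. Duca and H. Parada, Saturation on compact manifolds via Stone--Weierstrass type theorem, and forced nonlinear PDEs, arXiv:2610.29914 (2026).

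\bibitem{CGN} R. de A. Capistrano-Filho, V. H. Gonzalez Martinez and A. C. do Nascimento, Unique continuation for the periodic Benjamin--Bona--Mahony equation, arXiv:2609.36204 (2026).

\bibitem{CC} E. Cerpa and E. Cr\'epeau, On the controllability of the improved Boussinesq equation, \emph{SIAM J. Control Optim.} \textbf{56} (2018), 3035--3049.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, On controllability of certain systems simulating a fluid flow, in \emph{Flow Control}, IMA Vol. Math. Appl. 68, Springer, 1995, 149--184.

\bibitem{GM} F. A. Gallego and A. M. Montes, The well-posedness and controllability of the generalized symmetric regularized long wave system, arXiv:2205.10244 (2022).

\bibitem{GHM} N. E. Glatt-Holtz, D. P. Herzog and J. C. Mattingly, Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations, \emph{Ann. PDE} \textbf{4} (2018), Art. 16.

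\bibitem{Jel} M. Jellouli, On the controllability of the BBM equation, \emph{Math. Control Relat. Fields} \textbf{13} (2023), 415--430.

\bibitem{JK} V. Jurdjevic and I. Kupka, Polynomial control systems, \emph{Math. Ann.} \textbf{272} (1985), 361--368.

\bibitem{Micu} S. Micu, On the controllability of the linearized Benjamin--Bona--Mahony equation, \emph{SIAM J. Control Optim.} \textbf{39} (2001), 1677--1696.

\bibitem{Ner} V. Nersesyan, Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension, \emph{Math. Control Relat. Fields} \textbf{11} (2021), 237--251.

\bibitem{RZ} L. Rosier and B.-Y. Zhang, Unique continuation property and control for the Benjamin--Bona--Mahony equation on a periodic domain, \emph{J. Differential Equations} \textbf{254} (2013), 141--178.

\bibitem{SF} C. E. Seyler and D. L. Fenstermacher, A symmetric regularized-long-wave equation, \emph{Phys. Fluids} \textbf{27} (1984), 4--7.

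\bibitem{ZZ} X. Zhang and E. Zuazua, Unique continuation for the linearized Benjamin--Bona--Mahony equation with space-dependent potential, \emph{Math. Ann.} \textbf{325} (2003), 543--582.

\end{thebibliography}
\end{document}
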